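# Approximating Empirical Entropy in Less Space than Subsampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature selection and structure learning ask for the empirical entropy of many column subsets of one dataset. A random subsample can serve all of these queries, but in the worst case it needs $N^{1-o(1)}$ of the $N$ rows. We show that the dependence on $N$ can be reduced polynomially. For every dataset with $d$ binary columns, $\sqrt N\cdot\mathrm{poly}(d,\log N)$ bits determine the entropies of all $2^d$ column subsets within one bit. For every fixed $\epsilon>0$, there is $c>0$ such that $N^{1-c}\cdot\mathrm{poly}(d,\log N)$ bits determine them within $\epsilon$, and also determine all distinct counts within $\epsilon N$. These are space bounds: the summaries are built from the whole dataset, and building or querying them may take time exponential in $d$. We also prove that mergeable summaries cannot obtain such a saving. For every constant error and every constant $\gamma>0$, they need $N^{1-\gamma}$ bits on datasets with $O(\log N)$ binary columns.

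## 1 INTRODUCTION

An analyst exploring a large table rarely knows in advance which columns will matter. A common solution is to keep a small summary of the table and answer later queries from it. The usual summary is a random subsample of the rows, which can be projected onto any columns once a query arrives. For itemset frequencies, Liberty et al. [12] prove that no summary is much smaller, unless listing all the answers is cheaper.

Wang and Ding [20] apply subsampling to empirical entropy, and use it to rank and filter features by mutual information. Their guarantee is useful when the subsample is large compared with the support of the queried variable. They name full feature selection and automated feature engineering as next steps. These tasks query combinations and transformations of columns, whose support can be as large as the number of rows $N$. In that regime, even the best estimators use about $N/\log N$ samples for constant error [8, 19, 21]. Storing all the answers is no remedy, since $d$ columns have $2^d$ subsets.

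We ask whether this nearly linear cost is inherent in summarizing entropy. It is not. We store a compact model of the data, together with a few rows and the rows that often agree with them. If these fail to explain how often rows agree on the queried columns, then a small subsample exposes the failure and can be used to improve the model. Only a limited number of improvements can occur.

Our contributions are as follows.

- For any fixed finite set of queries, we give a summary of $O(\sqrt N\,\ell^8)$ bits that answers every entropy query within one bit. Here $\ell$ is the row length plus the logarithms of the numbers of rows and queries. (Section 3.1)
- For every fixed $\epsilon$, we give a summary of $O_\epsilon(N^{1-c}\ell^2)$ bits with error $\epsilon$, where $c=c(\epsilon)>0$. It also applies to distinct counts, with error $\epsilon N$. (Section 3.2)
- We prove that summaries built independently on a sufficiently large constant number of shards need $N^{1-\gamma}$ bits, for any constant error and any constant $\gamma>0$. This covers subsamples, linear sketches and mergeable summaries. (Section 4.1)

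To our knowledge, no earlier summary achieves constant error with size $N^{1-\Omega(1)}\mathrm{poly}(\ell)$. Our upper bounds concern space, and the running times may be exponential in $\ell$. We do not show that their exponents are optimal. Section 4.2 gives two limits on improving them.

## 2 PRELIMINARIES

We first define the queries and the two kinds of summaries, and then state three tools. Logarithms are natural unless a base is shown, so one bit of entropy is $\log 2$. The letter $C$ denotes absolute constants.

### 2.1 Entropy of a Query

A dataset is a sequence $D=(x_1,\dots,x_N)$ of rows from $U=\{0,1\}^b$, possibly with repetitions. A *workload* $\mathcal F$ is a finite set of functions on $U$, called queries. Put
$$\ell=b+\log|\mathcal F|+\log N .$$
The main example is the set of projections onto subsets of $d$ binary columns, for which $\ell=O(d+\log N)$. Categorical columns and engineered features also fit the definition.

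A *cell* of $f$ is a nonempty set $F=f^{-1}(y)$. Let $n(F)$ be the number of indices $i$ with $x_i\in F$. Let $n_f(i)$ be this number for the cell containing $x_i$. Writing $E_i$ for the average over $i\in[N]$, the empirical entropy of $f$ is
$$\mathcal H_D(f)=\log N-E_i\log n_f(i). \tag{1}$$

### 2.2 Summaries

A *summary* is a bit string computed from $D$. A decoder that knows $N$, $b$ and $\mathcal F$ answers queries from this string alone. The summary has error $\epsilon$ if all the answers are within $\epsilon$ of the truth.

In a *$P$-shard scheme* of size $s$, the rows are split into $P$ shards. Each shard computes $s$ bits from its own rows, and the decoder receives the $P$ strings. Shared and private randomness are allowed. Any mergeable summary [1] or linear sketch of size $s$ gives such a scheme. A subsample of $M$ rows gives one of size $O(Mb+\log N)$: each shard sends its size and up to $M$ random rows.

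### 2.3 Tools

The first tool is the multiplicative weights argument, as used in [6, 18]. A *model* is a distribution $\mu$ on $U$. A *test* with range $G$ and gap $\delta$ is a function $g:U\to[0,G]$ with $E_i\,g(x_i)-E_\mu g\ge\delta$. An *update* replaces $\mu$ by the distribution proportional to $\mu\,e^{\delta g/G^2}$.

**Lemma 2.1.** *Starting from the uniform model, at most $2bG^2/\delta^2$ successive updates are possible.*

Proof. The Kullback–Leibler divergence from the empirical distribution to $\mu$ is nonnegative and starts below $b$. Put $\eta=\delta/G^2$. By Hoeffding's lemma, an update reduces the divergence by
$$\eta E_i\,g(x_i)-\log E_\mu e^{\eta g}\ge\eta\delta-\eta^2G^2/8\ge\delta^2/(2G^2).\qquad\square$$

We store a model by storing descriptions of its tests. A description may refer to the current model, since the decoder can replay the updates.

The second tool is Timan's approximation theorem together with Chebyshev's growth bound [17], both rescaled to $[0,R]$.

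**Lemma 2.2.** *If $h$ is $\Lambda$-Lipschitz on $[0,R]$ and $t\ge1$, some polynomial $\Pi$ of degree at most $t$ satisfies*
$$|\Pi(x)-h(x)|\le C\Lambda\left(\sqrt{xR}/t+R/t^2\right)\quad(0\le x\le R).$$
*A polynomial of degree at most $t$ that is bounded in absolute value by $A$ on $[0,R]$ is bounded by $A(4x/R)^t$ for $x\ge R$.*

The third tool is a form of hypercontractivity for erasures (compare [14]).

**Lemma 2.3.** *Let $t\ge2$ be even. Divide $d=k2^t$ binary columns into $k$ blocks of size $w=2^t$. Let $S$ contain one independent uniform column from each block, and let $F$ be a uniform cell of the projection onto $S$. Every real function $g$ on $\{0,1\}^d$ satisfies*
$$E_{S,F}\big(E_{z\in F}\,g(z)\big)^t\le\big(E_z\,g(z)^2\big)^{t/2}.$$

Proof. First let $k=1$. The averages over the two cells of column $a$ are $g_0\pm g_a$, where $g_0$ is the mean of $g$. With $V=\sum_a g_a^2$, Parseval's identity gives $g_0^2+V\le Eg^2$. The left side equals
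$$g_0^t+\sum_{j=1}^{t/2}\frac1w\binom t{2j}g_0^{t-2j}\sum_a g_a^{2j}\le\sum_{j=0}^{t/2}g_0^{t-2j}V^j\le(g_0^2+V)^{t/2}.$$
Thus the averaging operator is a contraction from $L^2$ to $L^t$. Since $t\ge2$, Minkowski's integral inequality shows that its $k$-fold tensor power is also a contraction. ◻

## 3 UPPER BOUNDS

By Eq. (1), it suffices to predict the size of the cell of a typical row. The model supplies one part of the prediction. Explicitly stored neighbors of the row supply the other.

### 3.1 Entropy within One Bit

**Theorem 3.1.** *For every workload, every dataset has a summary of $O(\sqrt N\,\ell^8)$ bits that gives $\mathcal H_D(f)$ within one bit for all $f\in\mathcal F$.*

Proof. Set
$$\delta=0.01,\qquad G=\log(N/\delta),\qquad s=\lceil3G^2\sqrt N/\delta^4\rceil .$$
For a model $\mu$, let $\lambda_f(z)=N\mu(F)+\delta$, where $F$ is the cell of $f$ containing $z$.

Given lists $\Gamma_i\subseteq[N]$, let $c_f(i)$ count the indices $j\in\Gamma_i$ with $f(x_j)=f(x_i)$. Define
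$$u_f(i)=n_f(i)-c_f(i),\qquad \rho_f(i)=\frac{u_f(i)}{\lambda_f(x_i)},\qquad \tau_f=E_i\,\psi(\rho_f(i)),$$
where $\psi(x)=x/e$ on $[0,e]$ and $\psi(x)=\log x$ for $x\ge e$. The function $\psi$ is increasing and concave. It satisfies
$$\max(0,\log x)\le\psi(x)\le x/e,\qquad \psi(ax)\ge\psi(x)+\log a\quad(0<a\le1).$$
We use Algorithm 1 to make $\tau_f\le0.6$ for every query.

**Algorithm 1: EntropySummary**
```
Input: dataset D, workload F
1  μ ← uniform distribution on U
2  Q ← F; all lists Γ_i ← ∅
3  while Q ≠ ∅ do
4      build greedy lists Γ'_i for Q, and compute τ_f from them
5      if the average of τ_f over Q is at most 1/2 then
6          Γ_i ← Γ_i ∪ Γ'_i for all i
7          remove from Q every f with τ_f ≤ 0.6
8      else record a test, update μ, and go to line 2
9  return the tests, and a few rows x_i with the rows listed in Γ_i
```

*Greedy lists.* Fix $i$, and let $f$ be uniform in the current set $Q$. Start from an empty list. Add any unlisted index $j$ for which
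$$E_f\big[\mathbf 1\{f(x_j)=f(x_i)\}/u_f(i)\big]>1/s, \tag{2}$$
where $0/0=0$, and update $u_f(i)$. Stop when no such index remains.

Each addition reduces $E_f\sum_{a=1}^{u_f(i)}1/a$ by the left side of Eq. (2). Hence the list has at most $s(1+\log N)$ entries.

*The test in line 8.* Draw $s$ queries $f_k$ from $Q$ and $s$ indices $j_l$ from $[N]$, uniformly and independently. Define
$$Z(z)=\frac N{s^2}\sum_{k,l}\frac{\mathbf 1\{f_k(x_{j_l})=f_k(z)\}}{\lambda_{f_k}(z)},\qquad g=\psi(Z).$$
Given $\mu$, the function $g$ is described by $O(s\ell)$ bits, although it involves $s^2$ cells. It takes values in $[0,G]$. The definition of $\lambda_f$ gives $E_\mu Z\le1$, so
$$E_\mu g\le1/e. \tag{3}$$

We now bound $g(x_i)$ from below. Fix $i$ and omit it from the notation. Choose $\rho^*$ with
$$\Pr_f[\rho_f>\rho^*]\le\delta/G\le\Pr_f[\rho_f\ge\rho^*],$$
and put $M=E_f\min(\rho_f,\rho^*)$. Since $\psi$ is concave and $\psi(\rho_f)\le G$,
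$$\rho^*\le GM/\delta,\qquad E_f\psi(\rho_f)\le\psi(M)+\delta. \tag{4}$$

Let $a(f,j)=N\min(\rho_f,\rho^*)/u_f$ if $j$ is unlisted and $f(x_j)=f(x_i)$. Let $a(f,j)=0$ otherwise. Then $Z'=s^{-2}\sum_{k,l}a(f_k,j_l)$ has mean $M$ and is at most $Z(x_i)$. The definition of $a$ and the stopping rule give
$$E_j\,a\le\rho^*,\qquad E_f\,a\le N\rho^*/s,\qquad a\le N\rho^* .$$
Two terms of $Z'$ are independent unless they share $k$ or $l$. Therefore
$$\mathrm{Var}\,Z'\le\frac{E(E_ja)^2}s+\frac{E(E_fa)^2}s+\frac{Ea^2}{s^2}\le M\rho^*\left(\frac1s+\frac{2N}{s^2}\right)\le\frac{\delta^3M^2}G .$$
By Chebyshev's inequality, $Z'\ge(1-\delta)M$ with probability at least $1-\delta/G$. This is also true when $M=0$. With Eq. (4), we obtain
$$E\,g(x_i)\ge\psi(M)-3\delta\ge E_f\psi(\rho_f(i))-4\delta .$$

If line 8 is reached, averaging over $i$ gives $E\,E_i\,g(x_i)>0.46$. By Eq. (3), some draw is a test with gap $\delta$.

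*Termination.* By Lemma 2.1, line 8 runs $O(bG^2)$ times, so the model takes $O(\sqrt N\ell^6)$ bits. By Markov's inequality, line 7 removes at least one sixth of $Q$. Each final list is therefore a union of $O(\ell)$ greedy lists, and has $O(\sqrt N\ell^4)$ entries. Enlarging the lists cannot increase $\tau_f$, so finally $\tau_f\le0.6$ for all $f$.

*The estimate.* Let $A_f=E_i\log(\lambda_f(x_i)+c_f(i))$. Since $(u+c)/(\lambda+c)\le\max(1,u/\lambda)$,
$$E_i\log n_f(i)-A_f\le\tau_f\le0.6 .$$
In the other direction, Jensen's inequality gives
$$A_f-E_i\log n_f(i)\le\log\Big(1+\frac1N\sum_{F:\,n(F)>0}(N\mu(F)+\delta)\Big)\le\log2.01<0.7 .$$

The terms of $A_f$ lie in an interval of length $O(\ell)$. By Hoeffding's inequality and a union bound, some sample of $O(\ell^3)$ indices has an average $\hat A_f$ within $0.04$ of $A_f$ for every $f$. We store these rows and the rows in their lists, using $O(\sqrt N\ell^8)$ bits. The answer $\log N-\hat A_f+0.05$ has error at most $0.69<\log2$. ◻

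Discussion. The guarantee holds for all queries at once and assumes nothing about how the data were generated. A random draw yields the test in line 8 with probability $\Omega(1/G)$. The construction thus takes an expected number of real arithmetic operations and query evaluations that is polynomial in $N$, $2^b$ and $|\mathcal F|$. For projections of $O(\log N)$ binary columns, this is polynomial in $N$.

### 3.2 Arbitrary Accuracy

For smaller error, we must account for the fluctuation of cell sizes around their predictions. We treat a wider class of aggregates. For a 1-Lipschitz function $\phi:\mathbb R\to\mathbb R$, let
$$\Phi_D(f)=E_i\,\phi(\log n_f(i)).$$
The choice $\phi(u)=u$ gives entropy through Eq. (1). The choice $\phi(u)=e^{-|u|}$ gives the number of distinct values of $f$ on $D$, divided by $N$.

**Theorem 3.2.** *For every $\epsilon\in(0,1/2)$ there is $c=\Omega(\epsilon^{15})$ with the following property. For every workload and every fixed 1-Lipschitz $\phi$, every dataset has a summary of $O_\epsilon(N^{1-c}\ell^2)$ bits that gives $\Phi_D(f)$ within $\epsilon$ for all $f\in\mathcal F$.*

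Proof. We obtain error $C\epsilon$, which suffices after rescaling. Set
$$L=\epsilon^{-2},\quad t=\lceil\epsilon^{-5}\rceil,\quad R=4tL,\quad c=\frac1{40t^3},\quad B=N^c,$$
$$p=B^{-(2t+1)},\qquad m=\lceil16(B/p)^{2t}\rceil .$$
Assume $\phi(0)=0$. We may also assume that $N$ is large in terms of $\epsilon$ and that $\ell\le N^{1/4}$, since otherwise we can store $D$. In particular, $m\le\sqrt N\le pN$.

*Step 1: large cells.* Sample each index independently at rate $\min(1,C\ell/(\epsilon^2B))$. Let $\tilde n(F)$ be the sampled count in $F$ divided by the rate. By Chernoff's bound, some sample of $O_\epsilon(N\ell/B)$ rows satisfies
$$|\tilde n(F)-n(F)|\le\epsilon\max(n(F),B/4)$$
for all cells of all queries. Store this sample.

Call $F$ *light* if $\tilde n(F)\le B/2$, and *heavy* otherwise. A light cell has $n(F)\le B$. A heavy cell has $|\log\tilde n(F)-\log n(F)|\le2\epsilon$.

*Step 2: moment bounds.* For a model $\mu$, now put $\lambda(F)=N\mu(F)+1$. Given a list $J$ of queries, call two distinct indices *neighbors* if their rows share a light cell of some query in $J$. Let $I_r(F;J)$ count the ordered $r$-tuples of distinct indices with rows in $F$, no two of which are neighbors. Define
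$$\kappa_r(f;J)=\frac1N\sum_{F\text{ light cell of }f}\frac{I_{r+1}(F;J)}{\lambda(F)^r}.$$
Always $\kappa_0\le1$. We claim that $O(N\ell^2/B)$ bits describe a model and a list of at most $m$ queries such that
$$\kappa_r(f;J)\le r+1\qquad\text{for all }f\in\mathcal F,\ 0\le r\le t. \tag{5}$$

Given $\mu$, start from the empty list $J_0$. While Eq. (5) fails, append a violating query $f_a$ to $J_{a-1}$ to form $J_a$. Let $r_a\ge1$ be the least order that $f_a$ violates. Then
$$\kappa_{r_a}(f_a;J_{a-1})-\kappa_{r_a-1}(f_a;J_{a-1})>1. \tag{6}$$
We show that if this continues for $m$ steps, there is a test.

Let $T$ contain each index independently with probability $p$. Suppose that $z$ lies in a light cell $F$ of $f_a$. Let $Y_a(z)$ be the number of tuples counted by $I_{r_a}(F;J_{a-1})$ that lie inside $T$, divided by $(p\lambda(F))^{r_a}$. On heavy cells, let $Y_a=0$. Put
$$g=\min\Big(B^t,\ \frac1m\sum_{a=1}^mY_a\Big).$$
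Since $\mu(F)\le\lambda(F)/N$,
$$E_TE_\mu Y_a\le\kappa_{r_a-1}(f_a;J_{a-1}). \tag{7}$$

Fix $i$. Let $K_{a,i}$ consist of the indices $j\ne i$ that share a light cell of $f_a$ with $i$ and are not its neighbors under $J_{a-1}$. These sets are disjoint for different $a$, because their members become neighbors of $i$ at step $a$.

Define $Y_{a,i}\le Y_a(x_i)$ by counting only tuples inside $K_{a,i}$. The variables $Y_{1,i},\dots,Y_{m,i}$ are independent. Each lies in $[0,(B/p)^t]$ and has mean at most $B^t$. Their average therefore has standard deviation at most $1/4$, and truncating it at $B^t$ reduces its mean by at most $1/4$. Moreover,
$$E_iE_TY_{a,i}=\kappa_{r_a}(f_a;J_{a-1}). \tag{8}$$

Eqs. (6)–(8) show that $g$ has expected gap at least $3/4$. The event $|T|>2pN$ contributes at most $B^te^{-pN/3}<1/4$ to this expectation. Hence some $T$ with at most $2pN$ indices gives gap $1/2$.

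The decoder can compute $g$ from the current model, the sample of Step 1, the rows in $T$ and the pairs $(f_a,r_a)$. Thus a test takes $O(pN\ell)$ bits. We update $\mu$ and restart from the empty list. Lemma 2.1 allows at most $8bB^{2t}$ updates, which proves the claim.

*Step 3: a polynomial.* Let $\Lambda=1+\log(R/\epsilon)$. For each $\lambda\ge1$, we construct a polynomial $Q_\lambda$ of degree less than $t$ with
$$|Q_\lambda(x)-\phi(\log(\lambda x))|\le\begin{cases}C\epsilon(1+1/x)&0<x\le R,\\ C\Lambda(4x/R)^t&x>R.\end{cases} \tag{9}$$

The function
$$h(x)=x\big[\phi(\log\lambda+\log\max(x,\epsilon))-\phi(\log\lambda)\big]$$
is $\Lambda$-Lipschitz on $[0,R]$ and vanishes at $0$. Take $\Pi$ from Lemma 2.2 and subtract its constant term. Since $R/t^2\le4\epsilon^3$ and $\Lambda\sqrt\epsilon\le C$, we have $|\Pi(x)-h(x)|\le C\epsilon(1+x)$ on $[0,R]$.

Set $Q_\lambda(x)=\phi(\log\lambda)+\Pi(x)/x$. Replacing $\max(x,\epsilon)$ by $x$ changes the logarithm by at most $\epsilon/x$, which gives the first case of Eq. (9). The second case follows from $|\Pi|\le C\Lambda R$ on $[0,R]$, the growth bound in Lemma 2.2, and $\log x\le\Lambda x/R$ for $x\ge R$. For $\lambda\le N+1$, all coefficients of $Q_\lambda$ are $O_\epsilon(\log N)$.

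*Step 4: an approximation of $\Phi_D$.* Fix $f$. For an index $i$ with cell $F$, let $c_f(i)$ be one plus the number of its neighbors with rows in $F$. Let $v(F)$ count the indices $j$ with $x_j\in F$ and $c_f(j)\le2L\lambda(F)$. Writing $\lambda=\lambda(F)$, define
$$e_f(i)=\begin{cases}\phi(\log\tilde n(F))&F\text{ heavy},\\ \phi(\log c_f(i))&F\text{ light},\ c_f(i)>L\lambda,\\ Q_\lambda(v(F)/\lambda)&F\text{ light},\ c_f(i)\le L\lambda.\end{cases}$$
We show that
$$\sum_i|e_f(i)-\phi(\log n_f(i))|\le C\epsilon N. \tag{10}$$

The first case contributes at most $2\epsilon N$. For the other cases, Eq. (5) with $r=1$ gives
$$\sum_{F\text{ light}}\ \sum_{i:\,x_i\in F}\frac{n(F)-c_f(i)}{\lambda(F)}\le2N. \tag{11}$$
Since $\log(n/c)\le(n-c)/c$, the second case contributes at most $2N/L$.

In the third case, first replace $n(F)$ by $v(F)$. They are equal unless $n(F)>2L\lambda(F)$. In such a cell, let $w_F\le v(F)$ count the indices in the third case. Each of them contributes at least $L$ to Eq. (11), so $\sum_Fw_F\le2N/L$. The replacement costs at most
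$$\sum_Fw_F\log\frac{n(F)}{w_F}\le\sum_F\sqrt{w_Fn(F)}\le N\sqrt{2/L}.$$

It remains to apply Eq. (9). An occupied light cell with $v\le R\lambda$ contributes at most $C\epsilon(v+\lambda)$. The sum of $\lambda(F)$ over occupied cells is at most $2N$, so these cells contribute at most $C\epsilon N$.

In a light cell with $v>R\lambda$, choose $t+1$ of the $v$ indices in sequence, avoiding repetitions and neighbors. Each choice excludes at most $2L\lambda$ indices. Since $v>4tL\lambda$, we get $I_{t+1}(F;J)\ge(v/2)^{t+1}$. By Eq. (5), these cells contribute at most
$$C\Lambda\sum_Fv\left(\frac{4v}{R\lambda}\right)^t\le2C\Lambda(8/R)^t(t+1)N=O(\epsilon N).$$
This proves Eq. (10).

*Step 5: estimation.* Sample each index independently with probability $p'=1/(mB^2)$. Store its row together with the rows of its at most $mB$ neighbors. The expected size is $O(N\ell/B)$ bits. For every sampled index $i$ and every query $f$, the decoder can now compute $c_f(i)$.

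In a light cell, expand the powers of $v(F)$. This writes $\sum_{i:x_i\in F}e_f(i)$ as a sum over tuples of at most $t$ indices, where each term can be computed if its indices are sampled. Keep these terms, and divide a term with $k$ distinct indices by $(p')^k$. The resulting estimate is unbiased, and its absolute value is at most
$$O_\epsilon(\log N)(B/p')^t=O_\epsilon(N^{1/8}\log N).$$
In a heavy cell, treat each index as a separate term.

We have an unbiased estimate of $\sum_ie_f(i)$ that is a sum of at most $N$ independent bounded variables. By Hoeffding's inequality and a union bound, with probability at least $3/4$ its error is $O_\epsilon(N^{1/8}\sqrt{N\ell}\log N)\le\epsilon N$ for all queries. By Markov's inequality, some sample has this accuracy and size $O(N\ell/B)$. Together with Eq. (10), this proves the theorem. ◻

Discussion. We have not optimized $c$. Estimators based only on a sample use polynomials of degree about $\log N$ [8, 21], because rare large cells can dominate the moments of the cell sizes. Eq. (5) controls these cells, so a degree that depends only on $\epsilon$ suffices.

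### 3.3 Entropy-based Aggregations

For the projection workload, a summary with entropy error $\epsilon$ gives every conditional entropy within $2\epsilon$. It gives every mutual information within $3\epsilon$, and every conditional mutual information within $4\epsilon$. The arguments may be arbitrary groups of columns.

Consequently, the filtering query of [20] is answered correctly for every feature whose mutual information is more than $3\epsilon$ from the threshold. The top-$K$ query is answered correctly when the $K$-th and $(K+1)$-st scores differ by more than $6\epsilon$. These guarantees persist over any number of adaptively chosen queries, as in sequential feature selection.

## 4 LOWER BOUNDS

### 4.1 Subsamples and Mergeable Summaries

Both constructions compare rows across the whole dataset. We now show that the saving disappears when shards are summarized independently.

**Theorem 4.1.** *For all constants $\Delta,\gamma>0$, there are integers $P$ and $w$ such that the following holds for all large $N$. Consider datasets with at most $N$ rows and $d=w\lfloor\log_2(N/4)\rfloor$ binary columns. Suppose that, for every dataset, split and projection, a $P$-shard scheme estimates the entropy within $\Delta$ with probability at least $2/3$. Then its size $s$ is at least $N^{1-\gamma}$.*

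Proof. Choose an even $t\ge2$ with $2/t<\gamma$. Put $w=2^t$, $k=\lfloor\log_2(N/4)\rfloor$ and $n=2^k$. Draw $S$ as in Lemma 2.3. Its projection has $n$ cells of equal size.

*Two weight distributions.* For $h\ge1$ and $\sigma\in\{0,1\}$, let $\pi_\sigma$ give probability
$$2^{1-t}\binom tj\Big/(1+jh)$$
to $1+jh$, for each $0\le j\le t$ with $j\equiv\sigma\pmod2$. The remaining probability goes to $0$. Both distributions have mean $1$. Their first $t$ moments agree, because a $t$-th finite difference annihilates polynomials of degree below $t$.

Let $A_\sigma=E_{W\sim\pi_\sigma}[W\log(1+W)]$. Then
$$A_1-A_0=2^{1-t}\sum_{j=0}^t(-1)^{j+1}\binom tj\log(2+jh)=2^{1-t}\log h+O_t(1).$$
Fix an integer $h$ for which this exceeds $4\Delta+5$. Set $P=1+th$ and $\theta=1/P$, so that every weight is at most $P$.

*The dataset.* Give each cell $F$ an independent weight $W_F\sim\pi_\sigma$. Given the weights, each shard independently receives two kinds of rows in each cell:

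- The number of *noise* rows is $\mathrm{Poi}(\theta)$.
- The number of *signal* rows is $a\ge1$ with probability $W_F\Pr[\mathrm{Poi}(\theta)=a]$, and is $0$ otherwise.

The second rule is valid because $W_F\theta\le1$. Each row is uniform in its cell, and each shard is presented in sorted order.

Since the weights are independent with mean $1$, the signal rows of any single shard form a uniform Poisson process on $U$ with total mean $\theta n$. This law does not depend on $S$. The same holds if some cells use $\pi_0$ and the others use $\pi_1$.

Given its weight $W$, the total count $X$ of a cell has mean $m=1+W$ and variance at most $2m$. Jensen's inequality, applied to $X$ and to its size-biased law, gives
$$m\log m\le E[X\log X\mid W]\le m\log(m+2)\le m\log m+2 .$$
Thus $A_\sigma\le E[X\log X]\le A_\sigma+3$. By the law of large numbers, with probability $1-o(1)$ there are $(2+o(1))n\le N$ rows, and the entropy of the projection is
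$$\log(2n)-\tfrac12E[X\log X]+o(1).$$
The values for $\sigma=0$ and $\sigma=1$ differ by more than $2\Delta$, so the scheme distinguishes the two cases. We can therefore fix all of its randomness so that the two laws of the messages have total variation distance at least $1/4$, on average over $S$. We bound this distance from above.

*The influence of one row.* Fix a shard and a multiset $R$ of signal rows. Let $\nu_R$ be the law of its message over the noise, and let
$$g_R(z)=d_{TV}(\nu_{R+z},\nu_R).$$
The noise multiplicities $K_z$, $z\in U$, are independent Poisson variables with mean $\alpha=\theta n/|U|\le1$. Hence their mutual informations $I_z$ with the message sum to at most $s$.

Let $\nu^a$ be the law of the message given $K_z=a$. The Poisson identity $\Pr[K_z=a-1]=(a/\alpha)\Pr[K_z=a]$ gives $\nu_{R+z}=E[(K_z/\alpha)\nu^{K_z}]$. By the Cauchy–Schwarz and Pinsker inequalities,
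$$g_R(z)^2\le\frac{EK_z^2}{\alpha^2}\,E\,d_{TV}(\nu^{K_z},\nu_R)^2\le\frac{I_z}\alpha .$$
Consequently, for every $R$,
$$E_z\,g_R(z)^2\le s/(\theta n). \tag{12}$$

*Changing one cell.* Fix $S$, and switch the cells from $\pi_0$ to $\pi_1$ one at a time. Consider the switch of $F$. Condition on the signal rows $R_p^-$ outside $F$ in every shard $p$. Their joint law is unaffected by the switch.

Given also $W_F=W$, the messages are independent. The message of shard $p$ has law $\nu_{R_p^-}+W\xi_p$, where
$$\xi_p=\sum_{a\ge1}\Pr[\mathrm{Poi}(\theta)=a]\,\big(E\,\nu_{R_p^-+z_1+\dots+z_a}-\nu_{R_p^-}\big)$$
and the $z_j$ are independent and uniform in $F$. Here $\nu$ and $g$ refer to shard $p$.

Let $\beta_p\in[0,1]$ be the expectation of $g_R(z)$ when $z$ is uniform in $F$ and $R$ is $R_p^-$ plus $\mathrm{Poi}(\theta)$ fresh rows of $F$. Add the rows $z_j$ one at a time, and use
$$\Pr[\mathrm{Poi}(\theta)>a]\le2\theta\Pr[\mathrm{Poi}(\theta)=a].$$
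This gives $\|\xi_p\|_1\le4\theta\beta_p$.

Let $\beta$ be the average of the $\beta_p$. The joint law of the messages is a polynomial in $W$, and its coefficient of $W^r$ has norm at most $(4\beta)^r/r!$. The terms with $r<t$ have the same expectation under $\pi_0$ and $\pi_1$. The conditional distance caused by the switch is therefore at most
$$\sum_{r\ge t}(4P\beta)^r/r!\le e^{4P}\beta^t .$$

By Jensen's inequality, $E\beta^t$ is at most the average over shards of $E_R(E_{z\in F}\,g_R(z))^t$. In this expression, $R$ is a uniform Poisson process on all of $U$, whose law depends on neither $S$ nor $F$. Sum over the $n$ cells, average over $S$, and apply Lemma 2.3 and Eq. (12) for each $R$. We get
$$\frac14\le n\,e^{4P}\left(\frac s{\theta n}\right)^{t/2}.$$
Hence $s=\Omega_{\Delta,\gamma}(n^{1-2/t})$, which exceeds $N^{1-\gamma}$ for large $N$. ◻

Discussion. Take $\Delta$ to be one bit. On the datasets of Theorem 4.1, subsamples and mergeable summaries need $N^{1-\gamma}$ bits. Theorem 3.1 answers all queries on the same datasets with $\sqrt N\,\mathrm{polylog}\,N$ bits. The separation is therefore nearly quadratic.

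### 4.2 General Summaries

First, the factor $\sqrt N$ cannot be removed altogether. This is a short consequence of a theorem of Liu et al. [13]: for even $k$, there are $2^{2^{k/2}}$ access structures on $k$ parties that have perfect secret-sharing schemes for one bit with shares of $2^{O(\sqrt k\log k)}$ bits.

**Proposition 4.2.** *For infinitely many $d$, summaries with one-bit error for projections of $d$ binary columns and $4^d$ rows need $\exp(\Omega((\log d/\log\log d)^2))$ bits. In particular, no size bound polynomial in $\ell$ is possible.*

Proof. Let a row contain the uniform secrets and all the shares from five independent runs of a scheme. Pad it to a common length $d=2^{\Theta(\sqrt k\log k)}$. Rounding the probabilities to multiples of $4^{-d}$ gives a dataset and changes every entropy by $o(1)$.

The conditional entropy of the secrets, given the shares of a set of parties, is $0$ or $5$ bits according to whether the set is authorized. The summary determines it within $2+o(1)$ bits. Different access structures thus have different summaries, so $\Omega(2^{k/2})$ bits are needed. ◻

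Second, making $c$ independent of $\epsilon$ would have consequences for locally decodable codes. Call an encoding of $K$ bits into $N$ bits a *$(q,\gamma)$-code* if each message bit has $\gamma N$ fixed, disjoint sets of $q$ positions, each of whose parities equals that bit. For even $q\ge4$, the bound of Kerenidis and de Wolf [10] is $K\le N^{1-2/q+o(1)}$. We know of no bound whose exponent stays away from $1$ as $q$ grows.

**Proposition 4.3.** *Suppose that Theorem 3.2 holds for entropy with one constant $c>0$ for all $\epsilon$. Then, for all fixed even $q$ and $\gamma>0$, every $(q,\gamma)$-code has $K\le N^{1-c+o(1)}$.*

Proof. For a codeword $y$, use the rows $(i,y_i)$. For message bit $j$, draw a uniform mask $r$ with even parity on each of its sets. Let $f_j(i,a)=(e,a\oplus r_i)$ if $i$ belongs to such a set $e$, and let $f_j(i,a)=i$ otherwise. Since $K\le N$, we have $\ell=O(\log N)$.

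The masked bits on each set are uniform subject to their parity, which equals message bit $j$. They are independent across sets. A set with $v$ ones contributes $v\log v+(q-v)\log(q-v)$ to $\sum_i\log n_{f_j}(i)$. The means for even and odd parity differ by
$$2^{2-q}\sum_{v=0}^q(-1)^v\binom qv\,v\log v .$$
This is positive, because the $q$-th derivative of $x\log x$ is positive.

Take $\epsilon$ small in terms of $q$ and $\gamma$. By concentration, some choice of masks lets the summary recover a $1-o(1)$ fraction of the bits of a uniform message on average. By Fano's inequality, the summary has at least $(1-o(1))K$ bits. ◻

## 5 RELATED WORK

Wang and Ding [20] bound the error of the entropy of a subsample, and Chen and Wang [2] develop approximate ranking and filtering algorithms in the same setting. Valiant and Valiant [19] establish the $N/\log N$ sample complexity for entropy and distinct counts at small constant error. Jiao et al. [8] and Wu and Yang [21] obtain minimax rates through polynomial approximation. Our proof of Theorem 3.2 borrows their combination of approximation and unbiased estimation. The moment matching in Theorem 4.1 follows Raskhodnikova et al. [16] and [21]. These works restrict how the data are read, whereas we restrict how much is stored.

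The closest work on storage is by Liberty et al. [12] and Cormode et al. [3]. The former concerns itemset frequencies, which are averages over rows. The latter proves $2^{\Omega(d)}$ lower bounds for multiplicative approximation of distinct counts and frequency moments of projections. Those bounds are compatible with ours, which have additive error and grow with $N$. Harvey et al. [7] give small sketches for the entropy of one variable that is fixed in advance. Theorem 4.1 shows the cost to a mergeable sketch of choosing the variable afterwards. Orr et al. [15] summarize tables by maximum entropy models in order to answer linear queries.

Describing a model by the tests that corrected it is a known technique [6, 18]. Using a small subset of the data to constrain the remaining rows goes back to the fingerprints of Kleitman and Winston [11] and to the coding bound of Katz and Trevisan [9]. Our separation of frequent neighbors from disjoint tuples resembles the daisies of Gur and Lachish [5]. Hypercontractivity enters communication lower bounds in the work of Gavinsky et al. [4], among others. Our contribution is to show that a compact model and short neighbor lists control the cell sizes of all queries simultaneously, and that independent shards cannot achieve the resulting space bounds.

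## 6 CONCLUSION

We have studied how much of a dataset must be kept in order to approximate the entropies of all its column subsets. Up to factors polynomial in the row length and $\log N$, one-bit accuracy takes at most $\sqrt N$ bits, and every fixed accuracy takes at most $N^{1-c}$ bits for some $c>0$. Subsampling is therefore polynomially suboptimal as a summary. Among mergeable summaries, its nearly linear dependence on $N$ cannot be polynomially improved.

Several questions remain. A wide gap separates Theorem 3.1 from Proposition 4.2. Our results do not decide whether a one-pass algorithm, which can adapt to earlier rows, achieves a polynomial saving. Finally, practical use would require smaller factors in $\ell$ and a class of models that can be fitted and queried quickly on wide tables.

## REFERENCES

[1] Pankaj K. Agarwal, Graham Cormode, Zengfeng Huang, Jeff M. Phillips, Zhewei Wei, and Ke Yi. 2013. Mergeable Summaries. *ACM Transactions on Database Systems* 38, 4.

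[2] Xingguang Chen and Sibo Wang. 2021. Efficient Approximate Algorithms for Empirical Entropy and Mutual Information. In *SIGMOD'21*.

[3] Graham Cormode, Charlie Dickens, and David P. Woodruff. 2021. Subspace Exploration: Bounds on Projected Frequency Estimation. In *PODS'21*.

[4] Dmitry Gavinsky, Julia Kempe, Iordanis Kerenidis, Ran Raz, and Ronald de Wolf. 2007. Exponential Separations for One-Way Quantum Communication Complexity, with Applications to Cryptography. In *STOC'07*.

[5] Tom Gur and Oded Lachish. 2020. On the Power of Relaxed Local Decoding Algorithms. In *SODA'20*.

[6] Moritz Hardt and Guy N. Rothblum. 2010. A Multiplicative Weights Mechanism for Privacy-Preserving Data Analysis. In *FOCS'10*.

[7] Nicholas J. A. Harvey, Jelani Nelson, and Krzysztof Onak. 2008. Sketching and Streaming Entropy via Approximation Theory. In *FOCS'08*.

[8] Jiantao Jiao, Kartik Venkat, Yanjun Han, and Tsachy Weissman. 2015. Minimax Estimation of Functionals of Discrete Distributions. *IEEE Transactions on Information Theory* 61, 5.

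[9] Jonathan Katz and Luca Trevisan. 2000. On the Efficiency of Local Decoding Procedures for Error-Correcting Codes. In *STOC'00*.

[10] Iordanis Kerenidis and Ronald de Wolf. 2004. Exponential Lower Bound for 2-Query Locally Decodable Codes via a Quantum Argument. *Journal of Computer and System Sciences* 69, 3.

[11] Daniel J. Kleitman and Kenneth J. Winston. 1982. On the Number of Graphs without 4-Cycles. *Discrete Mathematics* 41, 2.

[12] Edo Liberty, Michael Mitzenmacher, Justin Thaler, and Jonathan Ullman. 2016. Space Lower Bounds for Itemset Frequency Sketches. In *PODS'16*.

[13] Tianren Liu, Vinod Vaikuntanathan, and Hoeteck Wee. 2018. Towards Breaking the Exponential Barrier for General Secret Sharing. In *EUROCRYPT'18*.

[14] Chandra Nair and Yan Nan Wang. 2016. Evaluating Hypercontractivity Parameters Using Information Measures. In *ISIT'16*.

[15] Laurel Orr, Magdalena Balazinska, and Dan Suciu. 2017. Probabilistic Database Summarization for Interactive Data Exploration. *PVLDB* 10, 10.

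[16] Sofya Raskhodnikova, Dana Ron, Amir Shpilka, and Adam Smith. 2009. Strong Lower Bounds for Approximating Distribution Support Size and the Distinct Elements Problem. *SIAM Journal on Computing* 39, 3.

[17] A. F. Timan. 1963. *Theory of Approximation of Functions of a Real Variable*. Pergamon Press.

[18] Luca Trevisan,Ururu Tulsiani, and Salil Vadhan. 2009. Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution. In *CCC'09*. (Correction: the second author is Madhur Tulsiani.)

[19] Gregory Valiant and Paul Valiant. 2011. Estimating the Unseen: An n/log(n)-Sample Estimator for Entropy and Support Size, Shown Optimal via New CLTs. In *STOC'11*.

[20] Chi Wang and Bailu Ding. 2019. Fast Approximation of Empirical Entropy via Subsampling. In *KDD'19*.

[21] Yihong Wu and Pengkun Yang. 2016. Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation. *IEEE Transactions on Information Theory* 62, 6.
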